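# SYMPIE: multilevel descent with a size-independent rate for ptychographic phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem for the multigrid solver MAGPIE of Zhang, Li and Di states that a two-level correction is a descent direction for the surrogate of one scanning region. We strengthen this to a quantitative descent theorem for a complete stochastic multilevel cycle. The cycle, called SYMPIE, places its coarse levels on the grid of scan positions, needs no line search, and uses as many Fourier transforms as one MAGPIE sweep. For arbitrary data and any scan order, its iterates converge to a stationary point. Near a nondegenerate stationary point with small misfit in each region, every cycle removes a fixed fraction of the remaining gap. Neither this fraction nor the radius of the basin depends on the number $N$ of scans. A change of hierarchy is necessary: the descent property of MAGPIE fails with five or more levels, and MAGPIE can need order $\sqrt N$ sweeps to reduce the error by a fixed factor.

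**Keywords:** phase retrieval · multigrid optimization · ptychography · majorization–minimization · phase synchronization

## 1 Introduction

Ptychography recovers a complex-valued image from the diffraction intensities produced by a probe that moves over overlapping parts of a specimen. The field of view is enlarged simply by adding scan positions, so it matters how the cost of reconstruction grows with their number $N$.

The reconstruction is a nonconvex problem, commonly solved by the Ptychographic Iterative Engine (PIE) or its regularized version rPIE [1, 2]. Sublinear stationarity bounds are known for PIE-type methods viewed as stochastic gradient descent [3], and convergence theorems are known for proximal and projection methods [4, 5]. Chen and Fannjiang [6] proved local linear convergence of alternating projections and the Douglas–Rachford method for random masks and exact, oversampled data. For a raster scan with 50% overlap, they also showed that the convergence factor is at least $1-C/N$. Marchesini et al. [7, 8] proposed to synchronize the phases of the frames at each iteration, and observed numerically that this accelerates large problems.

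Deterioration with problem size is what multigrid methods are meant to remove. Fung and Di [9] applied multigrid optimization to ptychography. Zhang, Li and Di [10] combined it with a majorizing surrogate in MAGPIE. Their main result [10, Theorem 4.3] gives the sign of one directional derivative, for two levels and one scanning region. Their sublinear stationarity bound concerns a separate, single-level iteration. The guarantees for the later blind extension [11] concern individual updates, and the sampling theory of [12] concerns quadratic objectives. We know of no earlier proof of a convergence factor independent of $N$ for a descent method on the ptychographic amplitude misfit.

In this paper we prove such a result for SYMPIE (Synchronized Multilevel Ptychographic Iterative Engine).

- Every cycle decreases a majorant of the full objective by an explicit amount, to which all levels contribute, and the iterates converge (Theorem 4.1).
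- Near a nondegenerate stationary point with small misfit in each region, convergence is linear, with factor and basin independent of $N$. Noisy data are allowed (Theorem 4.3, our main result).
- No choice of depth or regularization gives such a rate for rPIE or MAGPIE (Theorem 4.4).

The ingredients of the algorithm are known. The surrogate comes from [13, 10], its incremental minimization from [14], the frame phases and their coupling matrix from [7], and the multilevel preconditioner from [15]. Our contribution is their combination into a monotone cycle and its analysis.

Section 2 fixes notation and examines the descent property of MAGPIE at arbitrary depth. Section 3 develops the surrogate. Section 4 presents the algorithm and the main theorems, and Section 5 verifies their hypotheses for concrete families of problems. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 2D ptychographic phase retrieval

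The scanning regions, or frames, are $m\times m$ windows indexed by $k\in\Lambda=\{0,\dots,K\}^2$, where $K\ge1$. Thus $N=(K+1)^2$. We write $k\sim l$ when $|k-l|_1=1$. We assume that frames $k$ and $l$ are disjoint whenever $|k-l|_\infty>p$, for a fixed integer $p\ge1$. This covers raster and perturbed raster scans. Each pixel lies in at most $\nu=(p+1)^2$ frames. The symbols $c_p,C_p$ denote positive constants that depend only on $p$.

Let $Q$ be the probe and let $P_k$ extract frame $k$. The exit wave is $A_kz=Q\odot P_kz$. We write $Q_k(x)$ for the probe value at object pixel $x$ in frame $k$, and set it to zero outside the frame. Pixels that are never illuminated are discarded, so that
$$D(x)=\sum_k|Q_k(x)|^2>0,\qquad \|z\|_D^2=\sum_xD(x)|z(x)|^2=\sum_k\|A_kz\|^2 .$$
Products, quotients and functions of vectors are entrywise, and $\langle v,w\rangle=\operatorname{Re}v^*w$.

Let $\mathcal F$ be the unitary discrete Fourier transform, and let $b_k\ge0$ be the square root of the $k$-th measured intensity. We scale the probe and data so that $\|b_k\|\le1$. The objective is
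$$\Phi(z)=\frac12\sum_k\big\||\mathcal FA_kz|-b_k\big\|^2 .$$

**Definition 2.1 (Revised exit wave).** Put $\operatorname{sgn}y=y/|y|$ and $\operatorname{sgn}0=1$. The revised exit wave is $\mathcal R_k(z)=\mathcal F^{-1}(b_k\operatorname{sgn}\mathcal FA_kz)$. It is a nearest point to $A_kz$ in the torus $M_k=\{\psi:|\mathcal F\psi|=b_k\}$.

We write $\nabla\Phi(z)=\sum_kA_k^*(A_kz-\mathcal R_k(z))$. This is the gradient wherever $\Phi$ is smooth. We will also use
$$|\operatorname{sgn}y-\operatorname{sgn}y'|\le 2|y-y'|/|y|\qquad(y\ne0),\tag{2.1}$$
which follows from $\big|y-|y|\operatorname{sgn}y'\big|\le|y-y'|+\big||y'|-|y|\big|$.

### 2.2 The multilevel solver of MAGPIE

MAGPIE visits the frames in random order and applies a solver called MAGPS to each [10, Algorithms 3 and 4]. Let $I$ denote averaging over $2\times2$ bins. MAGPS uses probes $Q^{(0)}=Q$ and $Q^{(\ell+1)}=IQ^{(\ell)}$, which we assume nonvanishing in this subsection. Put $w_\ell=|Q^{(\ell)}|^2$ and $e_0=P_kz-\mathcal R_k(z)/Q$, and let $u_0\ge0$ be the regularization vector. With $L$ levels and the weights of [10], MAGPS reads
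$$e_{\ell+1}=\frac{I(w_\ell e_\ell)}{Iw_\ell},\quad u_{\ell+1}=w_{\ell+1}\frac{Iu_\ell}{Iw_\ell},\quad c_\ell=c_{\ell+1}-\frac{w_\ell}{u_\ell+w_\ell}(e_\ell+c_{\ell+1}),\quad c_L=0.\tag{2.2}$$
Here a level-$\ell$ vector is identified with a function constant on cells of side $2^\ell$. The coarse-grid correction is $c_1$, and the output is $P_kz+c_0$. The case $L=1$ is the rPIE update, whose usual regularization is $u_0=\alpha_0(\|Q\|_\infty^2-|Q|^2)$ with $\alpha_0>0$.

The surrogate of the frame is $T(c)=\frac12\sum_xw_0|e_0+c|^2$. Theorem 4.3 of [10] says that $\langle\nabla T(0),c_1\rangle\le0$ when $L=2$.

**Proposition 2.2 (Descent at arbitrary depth).**

(a) *For every $L\ge5$ and $\alpha_0>0$, there are a probe, exact data and an iterate for which MAGPS with the rPIE regularization has $\langle\nabla T(0),c_1\rangle>0$. Its output increases both $T$ and the misfit of the frame.*

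(b) *Replace the coarse probes by $Q^{(\ell+1)}=(I|Q^{(\ell)}|^2)^{1/2}$. This leaves the two-level method unchanged, and for every $L$ and $0\le i<L$ it gives*
$$\langle\nabla T(0),c_i\rangle\le T(c_i)-T(0)=-\sum_{\ell=i}^{L-1}\sum_x\Big(u_0+\frac{w_0}2\Big)|c_\ell-c_{\ell+1}|^2 .$$

The proof is in Appendix A. Part (b) extends the theorem of [10] to all depths, but it still concerns a single frame. A rate independent of $N$ requires levels that span many frames.

### 2.3 Multilevel splitting on the scan grid

Choose $J$ with $2^{J-1}<K\le2^J$, and identify $k\in\Lambda$ with the point $2^{-J}k$ of the unit square. Cut every dyadic square of side $2^{-\ell}$ along the same diagonal, and let $V_\ell$ be the continuous piecewise linear functions on this triangulation. Let $I_\ell$ map the nodal values of a function in $V_\ell$ to its values on $\Lambda$. For $\theta\in\mathbb R^\Lambda$, put
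$$|\theta|_\Lambda^2=\sum_{k\sim l}(\theta_k-\theta_l)^2,$$
with each pair counted once.

We use the following classical theorem [16, 17]. For $v\in V_J$, the squared norm $\|v\|_{H^1}^2$ is equivalent to
$$\min\Big\{\sum_{\ell=0}^J4^\ell\|v_\ell\|_{L^2}^2:\ v=\sum_{\ell=0}^Jv_\ell,\ v_\ell\in V_\ell\Big\},$$
with constants independent of $J$.

**Lemma 2.3 (Stable splitting).** *There is an absolute constant $C_0$ such that $|\sum_\ell I_\ell v_\ell|_\Lambda^2\le C_0\sum_\ell\|v_\ell\|^2$ for all nodal vectors $v_0,\dots,v_J$. Moreover, every $\theta\in\mathbb R^\Lambda$ equals a constant plus $\sum_\ell I_\ell v_\ell$, with $\sum_\ell\|v_\ell\|^2\le C_0|\theta|_\Lambda^2$.*

The short deduction is in Appendix B.

## 3 Surrogate Minimization

We store one exit wave $R_k\in M_k$ for each frame. The family $R=(R_k)$ defines a quadratic surrogate, its minimizer, and its minimum:
$$\widetilde\Phi(z;R)=\frac12\sum_k\|A_kz-R_k\|^2,\qquad z(R)=D^{-1}\sum_kA_k^*R_k,\qquad E(R)=\widetilde\Phi(z(R);R).$$
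Since $R_k\in M_k$, every $z$ satisfies
$$\Phi(z)\le\widetilde\Phi(z;R)=E(R)+\tfrac12\|z-z(R)\|_D^2 .\tag{3.1}$$

The tori $M_k$ are invariant under multiplication by a constant phase. Hence, for any $\omega\in\mathbb R^\Lambda$, the family $e^{i\omega}R=(e^{i\omega_k}R_k)$ gives another majorizing surrogate. The phases $\omega$ are our coarse variables. Fix a regularization constant $\alpha\in(0,1]$ and define
$$g_k=\langle iA_kz(R),R_k\rangle,\qquad H_{kl}=(A_k^*R_k)^*D^{-1}A_l^*R_l,$$
$$a(\omega)=\sum_{\{k,l\}}|H_{kl}|(\omega_k-\omega_l)^2+\alpha|\omega|_\Lambda^2,\tag{3.2}$$
where the sum runs over unordered pairs of distinct frames.

### 3.1 Properties of the surrogate model

**Proposition 3.1 (Majorization).** *Let $R_k\in M_k$ for all $k$.*

(a) *If $R'$ is obtained by replacing $R_k$ with $\mathcal R_k(z(R))$ for all $k$ in some subset of $\Lambda$, then*
$$E(R')\le E(R)-\tfrac12\|z(R')-z(R)\|_D^2 .$$

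(b) *For every $\omega\in\mathbb R^\Lambda$,*
$$E(e^{i\omega}R)\le E(R)+g^\top\omega+\tfrac12a(\omega).$$

(c) *We have $\sum_kg_k=0$ and $\alpha|\omega|_\Lambda^2\le a(\omega)\le C_p|\omega|_\Lambda^2$.*

The proof is in Appendix B. The quadratic term in (b) involves only differences of nearby phases. Large but slowly varying phase corrections can therefore be taken in one step.

## 4 SYMPIE

### 4.1 Algorithmic development of SYMPIE

A cycle first refreshes every stored wave once. It then minimizes the bound in Proposition 3.1(b) along a direction assembled from all levels.

**Algorithm 1 (SYMPIE).** Given $z^{\rm in}$, set $R_k=\mathcal R_k(z^{\rm in})$ for all $k$, and set $z=z(R)$. Repeat the following cycle.

1. **Sweep.** Partition $\Lambda$ into batches, in any order. For each batch, set $R_k\leftarrow\mathcal R_k(z)$ for all its frames, and then set $z\leftarrow z(R)$.
2. **Multilevel direction.** Form $g$ and $a$ from (3.2), and compute
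$$\varphi=-\sum_{\ell=0}^JI_\ell I_\ell^\top g,\qquad G=\sum_{\ell=0}^J\|I_\ell^\top g\|^2 .$$
3. **Correction.** Set $\omega=\dfrac{G}{a(\varphi)}\big(\varphi-\operatorname{mean}\varphi\big)$, or $\omega=0$ if $G=0$. Then set $R\leftarrow e^{i\omega}R$ and $z\leftarrow z(R)$.

**Well-definedness.** If $G>0$, then $g^\top\varphi=-G\ne0$. Since $\sum_kg_k=0$, the vector $\varphi$ is not constant, so $a(\varphi)>0$.

**Scan order.** The partition may change from cycle to cycle. Single frames in random order give a PIE-type sweep. All results for Algorithm 1 hold for every sequence of partitions.

**Cost.** Refreshing frame $k$ takes two Fourier transforms and the local update $z\leftarrow z+D^{-1}A_k^*(R_k^{\rm new}-R_k^{\rm old})$. Forming $H$ takes $O(\nu Nm^2)$ operations, and the transfers between levels take $O(N)$ when done recursively. A cycle thus costs $O(Nm^2(\log m+\nu))$. Unlike MAGPIE, the method stores one complex array per frame.

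### 4.2 Convergence properties of SYMPIE

Let $z^{(j)}$ and $E_j$ be the values of $z$ and $E(R)$ after $j$ cycles. For the cycle that starts at $z^{(j)}$, let $G_j$ be the value of $G$, and let
$$S_j=\frac12\sum_{\text{batches}}\|z^{\rm new}-z^{\rm old}\|_D^2 .$$

**Theorem 4.1 (Descent on all levels).** *For every probe, all data and every starting point,*
$$\Phi(z^{(j+1)})\le E_{j+1}\le E_j-S_j-c_pG_j .\tag{4.1}$$
*If the sweep consists of one batch, then*
$$\Phi(z^{(j+1)})\le\Phi(z^{(j)})-\tfrac12\big\|D^{-1/2}\nabla\Phi(z^{(j)})\big\|^2-c_pG_j .\tag{4.2}$$
*In all cases $z^{(j)}$ converges. Its limit $z^\infty$ is stationary, in the sense that $\sum_kA_k^*(A_kz^\infty-R_k^\infty)=0$ for some nearest points $R_k^\infty\in M_k$ to $A_kz^\infty$.*

The proof is in Appendix C. Dropping the multilevel term from (4.2) and summing recovers the stationarity bound of [10, Proposition 3.3].

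To obtain a rate, we measure errors frame by frame:
$$\operatorname{dist}_k(z,\hat z)=\min_{\theta\in\mathbb R}\|A_k(z-e^{i\theta}\hat z)\|,\qquad \operatorname{dist}(z,\hat z)^2=\sum_k\operatorname{dist}_k(z,\hat z)^2 .$$

**Definition 4.2 (Regular object).** Let $\kappa,\mu\in(0,1]$, and put $\mathcal J_k\xi=\operatorname{Re}\big(\overline{\operatorname{sgn}\mathcal FA_k\hat z}\odot\mathcal F\xi\big)$. The object $\hat z$ is *$(\kappa,\mu)$-regular* if
$$\sum_x\min(|Q_k(x)|,|Q_l(x)|)^2|\hat z(x)|^2\ge\mu\qquad\text{for all }k\sim l,\tag{4.3}$$
$$\sum_k\|\mathcal J_kA_kh\|^2\ge\kappa\sum_k\min_{t\in\mathbb R}\|A_k(h-it\hat z)\|^2\qquad\text{for all }h.\tag{4.4}$$

Condition (4.3) says that adjacent frames share some signal. Condition (4.4) says that the linearized data determine each frame up to its own phase. Because the minimum is inside the sum, (4.4) can be checked on blocks of bounded size, and $\kappa$ need not decrease with $N$. Separating local stability from connectivity in this way follows [18].

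**Theorem 4.3 (Size-independent contraction).** *Let $\kappa,\mu,\beta\in(0,1]$. There are $c_p>0$ and $\delta=\delta(p,\kappa,\mu,\beta)>0$ such that the following holds for every $N$, with*
$$\rho=\frac1{1+c_p\kappa\mu}.$$
*Suppose that every entry of every $b_k$ is either zero or at least $\beta$. Let $\hat z$ be $(\kappa,\mu)$-regular, with $\nabla\Phi(\hat z)=0$ and $\max_k\||\mathcal FA_k\hat z|-b_k\|\le\delta$.*

(a) *If the sweep starting at $z^{(j)}$ ends at a point $z$ with $\max_k\operatorname{dist}_k(z,\hat z)\le\delta$, then*
$$E_{j+1}-\Phi(\hat z)\le\rho\,\big(E_j-\Phi(\hat z)\big).$$

(b) *If $\operatorname{dist}(z^{\rm in},\hat z)<\delta\sqrt\kappa/2$, then for all $j\ge0$,*
$$\frac\kappa4\operatorname{dist}(z^{(j)},\hat z)^2\le\Phi(z^{(j)})-\Phi(\hat z)\le\rho^j\big(\Phi(z^{\rm in})-\Phi(\hat z)\big)\le\rho^j\operatorname{dist}(z^{\rm in},\hat z)^2 .$$

The proof is in Appendix D. Its main step shows that $\Phi$ is uniformly convex along a curved path from $\hat z$ to $z$, on which the frame phases are interpolated linearly. The slope at the end of this path splits into a part controlled by $S_j$ and a part controlled by $G_j$.

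For exact data, any regular true object can serve as $\hat z$. For noisy data, the misfit need only be small in each frame, so $\Phi(\hat z)$ may be proportional to $N$.

Next we compare with MAGPIE. Call an iteration *frame-local* if it sweeps through the frames in independent, uniformly random orders, and a visit to frame $k$ has two properties: it changes $z$ only in that frame, and it changes nothing when $A_kz\in M_k$. By (2.2), rPIE and MAGPIE are frame-local for every depth and regularization. So is the variant in Proposition 2.2(b).

**Theorem 4.4 (Lower bound for frame-local methods).** *Let the data be exact for an object $z^*$ satisfying (4.3), and suppose that $n=\lfloor K/(3p)\rfloor\ge1$. For every $\varepsilon\in(0,1]$ there is a starting point with $\operatorname{dist}(z^{\rm in},z^*)\le6p\varepsilon$ and the following property. For any frame-local iteration, with probability at least $1-N2^{-n}$, the iterate $z$ after $j$ sweeps satisfies*
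$$\operatorname{dist}(z,z^*)\ge\frac{\sqrt\mu}{\pi}\,\varepsilon\qquad\text{for all } j\le\frac{n}{2e(2p+1)^2}.$$

The proof is in Appendix E. Suppose that $z^*$ satisfies the hypotheses of Theorem 4.3 and that $\varepsilon$ is below a threshold independent of $N$. Then SYMPIE passes this error level in a bounded number of cycles, while MAGPIE needs $\Omega(\sqrt N)$ sweeps.

## 5 Examples

We now verify regularity with constants independent of $N$. We call a probe *oversampled* if it is supported on $\{0,\dots,m_0-1\}^2$ with $2m_0-1\le m$.

### 5.1 A probe with a reference pixel

**Proposition 5.1 (Explicit constant).** *Let $0<\tau\le1$. Let $Q\ne0$ be oversampled, with $\sum_{y\ne0}|Q(y)|\le\tau|Q(0)|/10$. Then every object with $\tau\le|\hat z|\le1$ satisfies (4.4) with $\kappa=1/4$. All entries of $|\mathcal FA_k\hat z|$ are at least $0.9\,\tau|Q(0)|/m$.*

For a raster scan in which adjacent probe supports overlap, (4.3) also holds with $\mu$ independent of $N$.

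### 5.2 Generic probes and digital objects

Consider a raster scan in which frame $k$ is $sk+\{0,\dots,m-1\}^2$. Let the probe support $\Sigma$ be one of the following.

- **Oversampled data, any overlap:** $\Sigma=\{0,\dots,m_0-1\}^2$, with $2m_0-1\le m$ and $1\le s<m_0$.
- **No oversampling, overlap at least 75%:** $\Sigma=\{0,\dots,m-1\}^2$, with $m=qs$ for an integer $q\ge4$.

Let $\mathcal A\subset\mathbb C\setminus\{0\}$ be finite. For example, $\mathcal A$ may be the set of nonzero values of an image with quantized magnitude and phase.

**Proposition 5.2 (Generic regularity).** *For almost every $Q\in\mathbb C^\Sigma$ there are $r$ and $\kappa,\mu,\beta,\delta_0>0$ such that the following holds for all $K\ge r$ and every object $z^*$ with values in $\mathcal A$. All entries of $b_k^*=|\mathcal FA_kz^*|$ are at least $\beta$, and every $\hat z$ with $\max_k\operatorname{dist}_k(\hat z,z^*)\le\delta_0$ is $(\kappa,\mu)$-regular.*

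**Corollary 5.3 (Uniform recovery).** *Fix such a probe, scaled so that $\|b_k^*\|\le1/2$ for all these objects. There are $\varepsilon_0,C>0$ and $\rho<1$, independent of $K\ge r$ and of $z^*$, with the following property. If $\sigma^2=\sum_k\|b_k-b_k^*\|^2\le\varepsilon_0^2$, then $\Phi$ has a local minimizer $\hat z$ with $\operatorname{dist}(\hat z,z^*)\le C\sigma$. From every $z^{\rm in}$ with $\operatorname{dist}(z^{\rm in},z^*)\le\varepsilon_0$, SYMPIE satisfies*
$$\operatorname{dist}(z^{(j)},\hat z)^2\le C\rho^j\operatorname{dist}(z^{\rm in},\hat z)^2 .$$

The proofs for this section are in Appendix F.

## 6 Conclusion

We have strengthened the two-level descent property of MAGPIE to a descent inequality for a full stochastic cycle, and then to a linear rate independent of the number of scans. The rate is proved for a modified hierarchy, and Theorem 4.4 shows that it is false for the original one.

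The rate is local, its constants have not been optimized, and we report no numerical experiments. Two questions remain open. Theorem 4.3 allows noise of a fixed size in every frame, but we prove that $\hat z$ exists only when the total noise is small. We have also not verified regularity for 50% overlap without oversampling.

## References

1. J. M. Rodenburg and H. M. L. Faulkner. A phase retrieval algorithm for shifting illumination. *Appl. Phys. Lett.* 85, 2004.
2. A. Maiden, D. Johnson and P. Li. Further improvements to the ptychographical iterative engine. *Optica* 4, 2017.
3. O. Melnyk. Convergence properties of gradient methods for blind ptychography. arXiv:2306.08750.
4. R. Hesse, D. R. Luke, S. Sabach and M. K. Tam. Proximal heterogeneous block implicit-explicit method and application to blind ptychographic diffraction imaging. *SIAM J. Imaging Sci.* 8, 2015.
5. D. Noll. Alternating projections with applications to Gerchberg–Saxton error reduction. arXiv:2104.02161.
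6. P. Chen and A. Fannjiang. Coded aperture ptychography: uniqueness and reconstruction. *Inverse Problems* 34, 2018. arXiv:1709.01984.
7. S. Marchesini, A. Schirotzek, C. Yang, H.-T. Wu and F. Maia. Augmented projections for ptychographic imaging. *Inverse Problems* 29, 2013. arXiv:1209.4924.
8. S. Marchesini, Y.-C. Tu and H.-T. Wu. Alternating projection, ptychographic imaging and phase synchronization. *Appl. Comput. Harmon. Anal.* 41, 2016.
9. S. Wu Fung and Z. W. Di. Multigrid optimization for large-scale ptychographic phase retrieval. *SIAM J. Imaging Sci.* 13, 2020.
10. B. Zhang, Q. Li and Z. W. Di. MAGPIE: Multilevel-adaptive-guided solver for ptychographic phase retrieval. arXiv:2504.10118.
11. B. Zhang, J. Deng, Y. Jiang and Z. W. Di. Coupled stochastic multigrid reconstruction for blind ptychography. arXiv:2511.01793.
12. Z. W. Di. Stochastic multilevel sampling for inverse problems via coarse-space identifiability. arXiv:2611.12667.
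13. T. Qiu, P. Babu and D. P. Palomar. PRIME: Phase retrieval via majorization-minimization technique. *Proc. 49th Asilomar Conference*, 2015.
14. J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* 25, 2015.
15. J. H. Bramble, J. E. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.
16. P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
17. F. Bornemann and H. Yserentant. A basic norm equivalence for the theory of multilevel methods. *Numer. Math.* 64, 1993.
18. C. Cheng, I. Daubechies, N. Dym and J. Lu. Stable phase retrieval from locally stable and conditionally connected measurements. arXiv:2006.11709.
19. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
20. H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

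## Appendix A. Proof for Proposition 2.2

**(a)** Take $m=2^L$. Choose a level-$(L-1)$ cell $\Omega$, a level-4 cell $\Omega'\subseteq\Omega$, and a $2\times2$ bin $B\subset\Omega'$. For $\varepsilon,\eta\in(0,1)$, let $Q=1$ outside $\Omega$ and $Q=\varepsilon$ on $B$. On each other bin of $\Omega$, let $Q$ take each of the values $\varepsilon(\eta\pm i\sqrt{1-\eta^2})$ twice.

Define $e_0=6$ on $B$, $e_0=-1$ on $\Omega'\setminus B$, and $e_0=0$ elsewhere. Take $b_k=|\mathcal F(Qe_0)|$ and $P_kz=2e_0$. Then $\mathcal R_k(z)=Qe_0$, so this $e_0$ is the one in (2.2).

On $\Omega$, the ratio $u_0/w_0$ is constant. By (2.2), $u_\ell/w_\ell$ equals the same constant there. Hence
$$c_i=-\gamma\sum_{\ell=i}^{L-1}(1-\gamma)^{\ell-i}e_\ell,\qquad \gamma=\frac{\varepsilon^2}{\alpha_0(1-\varepsilon^2)+\varepsilon^2},$$
and the $e_\ell$ do not depend on $\varepsilon$.

For $\ell\ge1$, the coarse probe equals $\varepsilon\eta$ on every level-$\ell$ cell of $\Omega$ that does not contain $B$. On the cell containing $B$ it is at least $4^{1-\ell}\varepsilon$. Therefore $e_\ell\to6$ on that cell as $\eta\to0$, while $e_\ell=e_0$ off it. If that cell contains $n_\ell$ of the 64 bins of $\Omega'$, then
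$$\tfrac14\langle e_0,e_\ell\rangle\to36-6(n_\ell-1)+(64-n_\ell).$$
Including $\ell=0$, these limits are $99,\ 99,\ 78,\ -6,\ -342,\ -342,\dots$. For $L\ge5$, their sums over $0\le\ell<L$ and over $1\le\ell<L$ are both negative.

Fix $\eta$ small and then $\varepsilon$ small. We obtain $\langle\nabla T(0),c_i\rangle=\varepsilon^2\langle e_0,c_i\rangle>0$ for $i=0,1$. Convexity gives $T(c_0)>T(0)$. The amplitude residual has norm $\|Qe_0\|$ before the update. Afterwards its norm is at least $\|Q(2e_0+c_0)\|-\|Qe_0\|>\|Qe_0\|$.

**(b)** The quantities $e_1$ and $w_1/(u_1+w_1)=Iw_0/I(u_0+w_0)$ do not depend on the coarse probe. Thus the two-level method is unchanged.

With the new probes, $w_\ell=I^\ell w_0$, $u_\ell=I^\ell u_0$ and $w_\ell e_\ell=I^\ell(w_0e_0)$. Put $d_\ell=c_\ell-c_{\ell+1}$. Then (2.2) says that
$$I^\ell\big(w_0(e_0+c_{\ell+1})\big)=-I^\ell(u_0+w_0)\,d_\ell .$$
Since $d_\ell$ is constant on level-$\ell$ cells,
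$$T(c_\ell)-T(c_{\ell+1})=\langle w_0(e_0+c_{\ell+1}),d_\ell\rangle+\tfrac12\sum_xw_0|d_\ell|^2=-\sum_x\Big(u_0+\frac{w_0}2\Big)|d_\ell|^2 .$$
Summing over $\ell$ gives the equality, and convexity of $T$ gives the inequality. ∎

## Appendix B. Proof for Lemma 2.3 and Proposition 3.1

**Lemma 2.3.** For a function in $V_\ell$, the quantity $4^\ell\|\cdot\|_{L^2}^2$ is equivalent to the sum of its squared nodal values. For a function in $V_J$, the squared $H^1$ seminorm is equivalent to the sum of squared differences along horizontal and vertical edges. The constants are absolute. The first claim follows from the cited theorem by discarding the edges outside $\Lambda$.

For the second claim, extend $\theta$ to $\{0,\dots,2^J\}^2$ by reflection in the lines $k_1=K$ and $k_2=K$. This multiplies the edge energy by at most 4. Subtract the mean of the interpolant, apply the Poincaré inequality on the unit square, and use the cited theorem. ∎

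**Proposition 3.1.** For (a), the nearest-point property gives $\widetilde\Phi(z(R);R')\le E(R)$. Now apply (3.1) to $R'$.

For (b), taking $z=0$ in (3.1) gives $E(R)=\frac12\sum_k\|b_k\|^2-\frac12\|z(R)\|_D^2$. Hence
$$E(e^{it\omega}R)=\text{const}-\sum_{\{k,l\}}\operatorname{Re}\big(H_{kl}e^{it(\omega_l-\omega_k)}\big).$$
The second derivative in $t$ is at most $a(\omega)$. By the first formula for $E$, the derivative at $t=0$ is $-\sum_k\omega_k\langle A_kz(R),iR_k\rangle=g^\top\omega$. Taylor's theorem gives (b).

For (c), a constant $\omega$ does not change $E$, so $\sum_kg_k=0$. For $k\ne l$ we have $|Q_kQ_l|\le D/2$, and so $|H_{kl}|\le\frac12\|R_k\|\|R_l\|\le\frac12$. Also $H_{kl}=0$ when $|k-l|_\infty>p$. Join each remaining pair by a shortest lattice path. Such a path has at most $2p$ edges, and each edge is used by at most $C_p$ pairs. The Cauchy–Schwarz inequality gives the upper bound on $a$. The lower bound is immediate. ∎

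## Appendix C. Proof for Theorem 4.1

**Descent.** By Proposition 3.1(a), the sweep decreases $E$ by at least $S_j$. If $G_j>0$, Proposition 3.1(b) shows that the correction decreases $E$ by at least
$$-g^\top\omega-\tfrac12a(\omega)=\tfrac12a(\omega)=\frac{G_j^2}{2a(\varphi)}.\tag{C.1}$$
Proposition 3.1(c) and Lemma 2.3 give $a(\varphi)\le C_pC_0G_j$. This proves (4.1).

With one batch, the sweep moves $z$ by $-D^{-1}\nabla\Phi(z^{(j)})$. By (3.1), it ends with $E=\Phi(z^{(j)})-S_j$. This proves (4.2).

**An estimate for the stored waves.** Let $(z,R)$ be the state at the end of the sweep. Let $z^{[k]}$ be the iterate at which frame $k$ was refreshed, so that $R_k=\mathcal R_k(z^{[k]})$. A pixel changes in at most $\nu$ batches. Hence
$$|z^{[k]}(x)-z(x)|^2\le\nu\sum_{\text{batches}}|z^{\rm new}(x)-z^{\rm old}(x)|^2 .$$
Multiplying by $|Q_k(x)|^2$ and summing over $k$ and $x$ gives
$$\sum_k\|A_k(z^{[k]}-z)\|^2\le2\nu S_j .\tag{C.2}$$

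**Convergence.** We use the standard Łojasiewicz argument [19, 20]. In this paragraph, $C$ may depend on the whole problem. Let $E_\infty=\lim E_j$, $\epsilon_j=E_j-E_\infty$ and $s_j=(E_j-E_{j+1})^{1/2}$.

The function $E$ is real analytic on the compact manifold $\prod_kM_k$. The Łojasiewicz inequality and compactness give $\gamma\in(0,1)$ such that $|E-E_\infty|^\gamma\le C\|\operatorname{grad}E\|$ wherever $|E-E_\infty|$ is small enough.

At the end of a sweep, $\operatorname{grad}E$ is the tangential part of $(R_k-A_kz)_k$. The vector $R_k-A_kz^{[k]}$ is normal to $M_k$ at $R_k$. So (C.2) gives $\|\operatorname{grad}E\|^2\le2\nu s_j^2$. The value of $E$ there lies in $[E_{j+1},E_j]$, and therefore $\epsilon_{j+1}^\gamma\le Cs_j$ for large $j$.

If some $\epsilon_j$ vanishes, then $s_j$ is eventually zero. Otherwise, concavity gives, for large $j$,
$$\epsilon_j^{1-\gamma}-\epsilon_{j+1}^{1-\gamma}\ge(1-\gamma)\frac{s_j^2}{\epsilon_j^\gamma}\ge\frac{s_j^2}{Cs_{j-1}} .$$
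Thus $2s_j\le s_{j-1}+C(\epsilon_j^{1-\gamma}-\epsilon_{j+1}^{1-\gamma})$. In either case $\sum_js_j<\infty$.

The sweep moves $z$ by a total $D$-length of at most $\sqrt{2NS_j}$. The correction moves it by at most $\|\omega\|$, because $R\mapsto(A_kz(R))_k$ is an orthogonal projection and $\|R_k\|\le1$. Since $\omega$ has mean zero, (C.1) gives $\|\omega\|^2\le Ca(\omega)\le2Cs_j^2$. Hence all iterates, including those within sweeps, converge to one point $z^\infty$.

Let $R^\infty$ be a limit point of the families stored at the ends of the sweeps. Then $z^\infty=z(R^\infty)$. The nearest-point property passes to the limit, which proves stationarity. ∎

## Appendix D. Proof for Theorem 4.3

The triangle inequality and (4.3) give, for $k\sim l$, any $z$ and any real $\theta_k,\theta_l$,
$$\sqrt\mu\,|e^{i\theta_k}-e^{i\theta_l}|\le\|A_k(z-e^{i\theta_k}\hat z)\|+\|A_l(z-e^{i\theta_l}\hat z)\| .\tag{D.1}$$
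For each pixel $x$, fix a frame $k(x)$ that maximizes $|Q_k(x)|$.

**Lemma D.1.** *Under the hypotheses of Theorem 4.3, the following holds if $\delta$ is small enough in terms of $p,\kappa,\mu,\beta$. Let $\max_k\operatorname{dist}_k(z,\hat z)\le\delta$, and put $d=\operatorname{dist}(z,\hat z)$. Then $|\mathcal FA_kz|\ge b_k/2$ entrywise, and*
$$\frac\kappa4d^2\le\Phi(z)-\Phi(\hat z)\le d^2 .\tag{D.2}$$
*Moreover, there are $\theta\in\mathbb R^\Lambda$ and an object $w$ such that*
$$\Phi(z)-\Phi(\hat z)\le\langle\nabla\Phi(z),w\rangle,\qquad|\theta|_\Lambda^2\le\frac{20}\mu d^2,\qquad\sum_k\|A_k(w-i\theta_kz)\|^2\le2d^2 .\tag{D.3}$$

*Proof.* Here $C$ depends only on $p,\mu,\beta$, and $\delta\le1$. Put $\hat\psi_k=A_k\hat z$, so that $\|\hat\psi_k\|\le2$.

*Step 1: lifting the phases.* Let $\theta_k$ attain $\operatorname{dist}_k(z,\hat z)$, and put $\eta_k=e^{-i\theta_k}A_kz-\hat\psi_k$. Then $\|\eta_k\|\le\delta$ and $\sum_k\|\eta_k\|^2=d^2$. Optimality gives $\langle\eta_k,i\hat\psi_k\rangle=0$.

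For $k\sim l$, (D.1) bounds the absolute principal value of $\theta_k-\theta_l$ by
$$\frac{\pi}{2\sqrt\mu}\big(\|\eta_k\|+\|\eta_l\|\big).$$
This is less than $\pi/2$ for small $\delta$. The principal values around a unit square of $\Lambda$ sum to a multiple of $2\pi$, and hence to zero. We may therefore choose real representatives $\theta_k$ whose differences are these principal values. Each frame has at most four neighbors, so $|\theta|_\Lambda^2\le2\pi^2d^2/\mu\le20d^2/\mu$.

Put $\sigma_k^2=\sum_{|l-k|_\infty\le p}\|\eta_l\|^2$. Then
$$\|\eta_k\|\le\sigma_k\le C\delta,\qquad\sum_k\sigma_k^2\le Cd^2,\qquad|\theta_l-\theta_k|\le C\sigma_k\ \text{ if }|l-k|_\infty\le p.\tag{D.4}$$

*Step 2: a curved path.* Define
$$\vartheta(x)=\theta_{k(x)},\qquad v=e^{-i\vartheta}z-\hat z,\qquad z_t=e^{it\vartheta}(\hat z+tv),\quad 0\le t\le1 .$$
Then $z_0=\hat z$ and $z_1=z$. The choice of $k(x)$ gives $|Q_k(x)v(x)|\le|\eta_{k(x)}(x)|$, so $\|A_kv\|\le\sigma_k$. On the support of $Q_k$, the function $\chi_k=\vartheta-\theta_k$ is bounded by $C\sigma_k$. Put
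$$\psi_k(t)=e^{-it\theta_k}A_kz_t=e^{it\chi_k}(\hat\psi_k+tA_kv).$$
Its second derivative is $e^{it\chi_k}\big(2i\chi_kA_kv-\chi_k^2(\hat\psi_k+tA_kv)\big)$, and $\psi_k(1)-\psi_k(0)=\eta_k$. It follows that
$$\|\psi_k''(t)\|\le C\sigma_k^2,\qquad\|\psi_k'(t)-\eta_k\|\le C\sigma_k^2,\qquad\|\psi_k(t)-\hat\psi_k\|\le C\delta .\tag{D.5}$$

*Step 3: the Hessian of one frame.* Let $\Psi_k(\psi)=\frac12\||\mathcal F\psi|-b_k\|^2$. Let $y,\hat y,b$ be corresponding entries of $\mathcal F\psi_k(t)$, $\mathcal F\hat\psi_k$ and $b_k$. Then $|y-\hat y|\le C\delta$ and $\big||y|-b\big|\le C\delta$.

If $b>0$, then $b\ge\beta$, so $|y|\ge b/2$ for small $\delta$. The Hessian of $\frac12(|y|-b)^2$ in the direction $\zeta\in\mathbb C$ is
$$\big(\operatorname{Re}(\overline{\operatorname{sgn}y}\,\zeta)\big)^2+\Big(1-\frac b{|y|}\Big)\big(\operatorname{Im}(\overline{\operatorname{sgn}y}\,\zeta)\big)^2 .$$
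If $b=0$, the Hessian is $|\zeta|^2$. Thus $\Psi_k$ is smooth near $\psi_k(t)$, and (2.1) yields
$$\|\mathcal J_k\xi\|^2-C\delta\|\xi\|^2\le\nabla^2\Psi_k(\psi_k(t))[\xi,\xi]\le\|\xi\|^2,\qquad\|\nabla\Psi_k(\psi_k(t))\|\le C\delta .\tag{D.6}$$

*Step 4: convexity along the path.* Let $f(t)=\Phi(z_t)=\sum_k\Psi_k(\psi_k(t))$. Then
$$f''=\sum_k\Big(\nabla^2\Psi_k[\psi_k',\psi_k']+\langle\nabla\Psi_k,\psi_k''\rangle\Big).$$
By (D.4), $\sum_k(\delta\sigma_k^2+\sigma_k^3+\sigma_k^4)\le C\delta d^2$. Hence (D.5) and (D.6) give
$$\sum_k\|\mathcal J_k\psi_k'(0)\|^2-C\delta d^2\le f''(t)\le(1+C\delta)d^2 .$$

With $h=v+i\vartheta\hat z$, we have $\psi_k'(0)=A_k(h-i\theta_k\hat z)$. Since $\mathcal J_k(i\hat\psi_k)=0$, condition (4.4) gives
$$\sum_k\|\mathcal J_k\psi_k'(0)\|^2\ge\kappa\sum_k\min_{s\in\mathbb R}\|\psi_k'(0)-is\hat\psi_k\|^2\ge(\kappa-C\delta)d^2 .$$
The last step uses (D.5) and $\langle\eta_k,i\hat\psi_k\rangle=0$. For small $\delta$, we conclude that $\kappa d^2/2\le f''\le2d^2$ on $[0,1]$.

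Stationarity of $\hat z$ gives $f'(0)=0$, and (D.2) follows. Finally, take $w=\frac{d}{dt}z_t\big|_{t=1}$. Convexity gives $f(1)-f(0)\le f'(1)=\langle\nabla\Phi(z),w\rangle$. Also $A_k(w-i\theta_kz)=e^{i\theta_k}\psi_k'(1)$, so (D.5) gives the last bound in (D.3). ∎

**Proof of (a).** Let $(z,R)$ be the state at the end of the sweep, and let $z^{[k]}$ be as in (C.2). Take $d,\theta,w$ from Lemma D.1, and put $\Gamma=\Phi(z)-\Phi(\hat z)$.

Let $y,y',b$ be corresponding entries of $\mathcal FA_kz$, $\mathcal FA_kz^{[k]}$ and $b_k$. Since $|y|\ge b/2$, inequality (2.1) gives $b|\operatorname{sgn}y-\operatorname{sgn}y'|\le4|y-y'|$ and
$$|y-b\operatorname{sgn}y'|^2-|y-b\operatorname{sgn}y|^2=b|y|\,|\operatorname{sgn}y-\operatorname{sgn}y'|^2\le8|y-y'|^2 .$$
Both bounds are trivial when $b=0$. Summing and using (C.2), we obtain
$$\sum_k\|R_k-\mathcal R_k(z)\|^2\le32\nu S_j,\qquad E(R)-\Phi(z)\le8\nu S_j .\tag{D.7}$$

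Put $\xi_k=A_k(w-i\theta_kz)$. We have $\langle A_kz-\mathcal R_k(z),iA_kz\rangle=0$ for every $k$. We also have $\sum_kA_k^*(A_kz-R_k)=0$, because $z=z(R)$. Therefore
$$\begin{aligned}\langle\nabla\Phi(z),w\rangle&=\sum_k\langle A_kz-\mathcal R_k(z),\xi_k\rangle\\&=\sum_k\langle A_kz-R_k,\xi_k\rangle+\sum_k\langle R_k-\mathcal R_k(z),\xi_k\rangle\\&=g^\top\theta+\sum_k\langle R_k-\mathcal R_k(z),\xi_k\rangle .\end{aligned}$$

Split $\theta$ as in Lemma 2.3. Since $\sum_kg_k=0$,
$$g^\top\theta=\sum_\ell(I_\ell^\top g)^\top v_\ell\le\sqrt{C_0G_j}\,|\theta|_\Lambda .$$
Together with (D.3) and (D.7), this gives
$$\Gamma\le\Big(\sqrt{20C_0G_j/\mu}+8\sqrt{\nu S_j}\Big)d .$$
By (D.2), $d^2\le4\Gamma/\kappa$. Hence $\Gamma\le\frac8\kappa\big(20C_0G_j/\mu+64\nu S_j\big)$. Now (D.7) and (4.1) yield
$$E_{j+1}-\Phi(\hat z)\le E(R)-\Phi(\hat z)\le\Gamma+8\nu S_j\le\frac{C_p}{\kappa\mu}(E_j-E_{j+1}).$$
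Rearranging proves (a), with $c_p=1/C_p$.

**Proof of (b).** Join all iterates, starting from $z^{\rm in}$, by a continuous path. Use line segments for the initialization and the batch updates. Use $t\mapsto z(e^{it\omega}R)$, $0\le t\le1$, for the corrections.

On each segment, $z$ moves toward the minimizer of the refreshed surrogate, so that surrogate decreases. On each correction, $tg^\top\omega+\frac12t^2a(\omega)\le0$. Thus (3.1) and Proposition 3.1 give $\Phi\le\Phi(z^{\rm in})$ along the whole path.

By (D.2), $\Phi(z^{\rm in})-\Phi(\hat z)<\kappa\delta^2/4$. At any point with $\operatorname{dist}(\cdot,\hat z)=\delta$, the same estimate gives $\Phi-\Phi(\hat z)\ge\kappa\delta^2/4$. The path therefore stays in $\{\operatorname{dist}(\cdot,\hat z)<\delta\}$, and (a) applies to every cycle. The claim follows from $\Phi(z^{(j)})\le E_j$, $E_0\le\Phi(z^{\rm in})$ and (D.2). ∎

## Appendix E. Proof for Theorem 4.4

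We use the standard path-counting argument for finite speed of propagation. Put
$$\theta_k=\varepsilon\min\{1,\max\{0,3k_1/K-1\}\},\qquad z^{\rm in}(x)=e^{i\theta_{k(x)}}z^*(x).$$
Then $\operatorname{dist}_k(z^{\rm in},z^*)\le3p\varepsilon/K$, so $\operatorname{dist}(z^{\rm in},z^*)\le6p\varepsilon$. If $k_1\le K/3-p$, then $A_kz^{\rm in}=A_kz^*$. If $k_1\ge2K/3+p$, then $A_kz^{\rm in}=e^{i\varepsilon}A_kz^*$. Call these two groups the outer frames. They initially fit their data exactly.

Realize the $i$-th random sweep by independent uniform visiting times in $(i-1,i)$. Let $t(k)$ be the first time at which a visit to $k$ changes $z$. If $k$ is outer and $t(k)<\infty$, then its exit wave was changed earlier. Hence $t(l)<t(k)$ for some $l$ with $|l-k|_\infty\le p$.

Suppose that an exit wave in column $k_1=0$ or $k_1=K$ changes within $j$ sweeps. Then $t(k^1)<j$ for some $k^1$ within distance $p$ of that column. Trace backwards as above. The $i$-th frame obtained is within distance $ip$ of the column, so it is outer for $i\le n-1$. We obtain distinct frames $k^1,\dots,k^n$, with consecutive distances at most $p$, that are visited at decreasing times in $(0,j)$.

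There are at most $N(2p+1)^{2n}$ such sequences of frames. The visiting times of distinct frames are independent and have unit intensity. For a fixed sequence, the expected number of decreasing tuples of visiting times is therefore $j^n/n!$. So the event has probability at most
$$N\Big(\frac{e(2p+1)^2j}{n}\Big)^n\le N2^{-n}$$
for the largest $j$ allowed in the theorem.

Outside this event, the two end frames of every row agree with $z^*$ up to the phases $0$ and $\varepsilon$. Sum (D.1) along a row, using optimal phases for the other frames. This gives
$$\frac{2\varepsilon\sqrt\mu}\pi\le\sqrt\mu\,|e^{i\varepsilon}-1|\le2\sqrt{K+1}\,\Big(\sum_{k\in\text{row}}\operatorname{dist}_k(z,z^*)^2\Big)^{1/2}.$$
Squaring and summing over the $K+1$ rows completes the proof. ∎

## Appendix F. Proofs for Section 5

For $y\in\{0,\dots,m-1\}^2$, write $y^-=-y \bmod m$. If $2m_0-1\le m$ and $y\in\{0,\dots,m_0-1\}^2\setminus\{0\}$, then $y^-\notin\{0,\dots,m_0-1\}^2$.

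### F.1 Proof for Proposition 5.1

Fix $k$ and put $\psi=A_k\hat z$. Multiplying $\hat z$ and $h$ by a common phase, we may assume that $\psi(0)>0$. Every entry of $\mathcal F\psi$ has the form $\psi(0)(1+\zeta)/m$ with $|\zeta|\le1/10$. This gives the amplitude bound. By (2.1), it also gives $|\operatorname{sgn}\mathcal F\psi-1|\le1/5$.

Choose $t$ so that $\xi=A_k(h-it\hat z)$ has $\xi(0)$ real. By oversampling and Parseval's identity,
$$\|\operatorname{Re}\mathcal F\xi\|^2=\xi(0)^2+\tfrac12\sum_{y\ne0}|\xi(y)|^2\ge\tfrac12\|\xi\|^2 .$$
Hence $\|\mathcal J_kA_kh\|=\|\mathcal J_k\xi\|\ge(2^{-1/2}-\frac15)\|\xi\|\ge\frac12\|\xi\|$. ∎

### F.2 Proof for Proposition 5.2

Take $r=0$ in the oversampled case and $r=10q$ in the other case. Consider the block of frames $\{0,\dots,r\}^2$, and a nonvanishing object $z$ on the union of the sets $sk+\Sigma$. Call $z$ *rigid* for $Q$ if the equations
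$$\operatorname{Re}\big(\overline{\mathcal FA_kz}\odot\mathcal FA_kh\big)=0,\qquad k\in\{0,\dots,r\}^2,\tag{F.1}$$
force $h\in i\mathbb Rz$.

This real linear system always has the solution $iz$, and its coefficients are polynomial in $\operatorname{Re}Q$ and $\operatorname{Im}Q$. So if $z$ is rigid for one probe, a suitable minor is a nonzero polynomial, and $z$ is rigid for almost every probe. Steps 1–3 construct one such probe.

*Step 1: a limiting system.* Put $f=h/z$, $f_k(y)=f(sk+y)$ and $\psi_k=A_kz$. The inverse Fourier transform of (F.1) is
$$\sum_{x\in\mathbb Z_m^2}\psi_k(x+y)\overline{\psi_k(x)}\,\big(f_k(x+y)+\overline{f_k(x)}\big)=0,\qquad y\in\mathbb Z_m^2 .$$
Take $Q(0)=1$ and $Q(y)=\varepsilon Q^\circ(y)$ for $y\ne0$, where $Q^\circ$ is nonzero exactly on $\Sigma\setminus\{0\}$. Divide the equations with $y\ne0$ by $\varepsilon$, and let $\varepsilon\to0$. The limiting system says that $f(sk)=it_k$ with $t_k$ real, and that
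$$a_k(y)\big(f_k(y)-it_k\big)+\overline{a_k(y^-)\big(f_k(y^-)-it_k\big)}=0\qquad(y\ne0).\tag{F.2}$$
Here $a_k(y)=Q^\circ(y)z(sk+y)\overline{z(sk)}$, and terms with argument outside $\Sigma$ are absent. Rank is lower semicontinuous, so it suffices to show that the limiting system forces $f$ to be constant.

In the oversampled case, the second term is absent for $y\in\Sigma\setminus\{0\}$, and we are done.

In the other case, let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Choose the numbers $\log|Q^\circ(y)|$ linearly independent over $\mathbb Q$. Choose the phases of $Q^\circ$ so that $a_k(s\mathbf e_i)\,a_k((m-s)\mathbf e_i)\notin\mathbb R$ for all $k$ and $i=1,2$.

*Step 2: the $t_k$ agree.* For $k_i\le r-q+1$, equation (F.2) at $y=s\mathbf e_i$ reads
$$a_k(s\mathbf e_i)\,(t_{k+\mathbf e_i}-t_k)=\overline{a_k((m-s)\mathbf e_i)}\,(t_{k+(q-1)\mathbf e_i}-t_k).$$
The two coefficients are linearly independent over $\mathbb R$, so both differences vanish. These equalities connect all frames of the block. After subtracting a constant from $f$, we may assume that all $t_k$ are zero. Then $h(sk)=0$ for all $k$ in the block, and we must show that $h=0$.

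*Step 3: the remaining pixels.* Taking moduli in (F.2) gives
$$|h(sk+y^-)|=\lambda(y)\,|h(sk+y)|,\qquad\lambda(y)=|Q^\circ(y)|/|Q^\circ(y^-)| .$$
Call the passage from $x=sk+y$ to $sk+y^-$ a *move by $y$*. It is allowed when $y\ne0$, $y\equiv x\pmod s$ and $x-y\in[0,10m]^2$. It changes coordinate $i$ by $m-2y_i$ if $y_i\ne0$, and leaves it unchanged otherwise. Moves preserve both the vanishing and the nonvanishing of $h$.

From a pixel $x\ne0$, choose $y\equiv x\pmod s$ with
$$y_i=0\ \text{ if }x_i=0,\qquad 1\le y_i\le s\ \text{ if }0<x_i\le5m,\qquad m-s\le y_i<m\ \text{ if }x_i>5m .$$
This move is allowed. It shifts each nonzero coordinate by an amount in $[m/2,m)$, upward if $x_i\le5m$ and downward otherwise. Repeating it, we reach a pixel $x$ whose coordinates lie in $\{0\}\cup[4m,6m]$. It suffices to treat such pixels.

If both coordinates are divisible by $s$, then $h(x)=0$ already. Otherwise assume, by symmetry, that $s\nmid x_1$. Choose $y\equiv x\pmod s$ with $0\le y_2<s$, $s<y_1<m-s$ and $y_1\ne m/2$. This is possible because $q-2\ge2$. Make four successive moves by
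$$y-s\mathbf e_1,\qquad y^-,\qquad y+s\mathbf e_1,\qquad y^- .$$
They are allowed, since before each move every nonzero coordinate lies in $[m,9m]$, and a zero coordinate stays zero. Their displacements sum to zero. Therefore
$$|h(x)|=\frac{\lambda(y-s\mathbf e_1)\,\lambda(y+s\mathbf e_1)}{\lambda(y)^2}\,|h(x)| .$$
Since $y^-\ne y$, the exponent of $|Q^\circ(y)|$ in this factor is $-2$ or $-3$. By rational independence, the factor is not 1. Hence $h(x)=0$.

*Step 4: uniform constants.* There are finitely many blocks with values in $\mathcal A$. So for almost every $Q$, the probe is nonzero on $\Sigma$, all these blocks are rigid, and none of their Fourier coefficients vanishes. Finiteness gives $\beta$. It also gives (4.3), since adjacent probe supports overlap.

On a block, consider the quadratic form $\sum_k\|\mathcal J_kA_kh\|^2$ relative to the squared norm $\sum_k\|A_kh\|^2$. Its kernel contains $iz$. Its second smallest eigenvalue is positive at each of our finitely many blocks, continuous near them, and unchanged when $z$ is multiplied by a constant phase.

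By (D.1), each block of $\hat z$ is within $O(\delta_0)$ of a constant phase times the corresponding block of $z^*$. For small $\delta_0$, condition (4.3) therefore persists with a smaller $\mu$, and there is $\kappa_0>0$ such that every block satisfies
$$\sum_{k\in\text{block}}\|\mathcal J_kA_kh\|^2\ge\kappa_0\min_{t\in\mathbb R}\sum_{k\in\text{block}}\|A_k(h-it\hat z)\|^2 .$$
Each frame of $\Lambda$ lies in at least one and at most $(r+1)^2$ translates of the block. Summing over the translates gives (4.4) with $\kappa=\kappa_0/(r+1)^2$. ∎

### F.3 Proof for Corollary 5.3

Let $\Phi^*$ be the objective for the exact data. By Proposition 5.2 and Lemma D.1, there is $\delta_1>0$, independent of $K$ and $z^*$, such that $\Phi^*\ge\frac\kappa4\operatorname{dist}(\cdot,z^*)^2$ on the compact set $\{\operatorname{dist}(\cdot,z^*)\le\delta_1\}$. Let $\hat z$ minimize $\Phi$ on this set.

We have $|\sqrt{2\Phi}-\sqrt{2\Phi^*}|\le\sigma$ and $\sqrt{2\Phi(\hat z)}\le\sqrt{2\Phi(z^*)}=\sigma$. Hence $\Phi^*(\hat z)\le2\sigma^2$, and so $\operatorname{dist}(\hat z,z^*)^2\le8\sigma^2/\kappa$.

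For small $\varepsilon_0$, the point $\hat z$ is interior, so it is a local minimizer. It is regular by Proposition 5.2. All entries of $b_k$ are at least $\beta/2$, and every frame misfit at $\hat z$ is at most $\sigma$. In particular, $\Phi$ is smooth near $\hat z$, and $\nabla\Phi(\hat z)=0$. Finally,
$$\operatorname{dist}(z^{\rm in},\hat z)\le\big(1+\sqrt{8/\kappa}\big)\varepsilon_0 .$$
Theorem 4.3(b) therefore applies once $\varepsilon_0$ is small enough, independently of $K$ and $z^*$. ∎
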